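# Pre-processing for Triangulation down to Cubic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reduction rules shrink a graph before it is triangulated, without affecting the smallest attainable clique size. We give rules that reduce, in polynomial time, every graph with a feedback vertex set of size $\ell$ to a graph with $O(\ell^3)$ vertices and $\ell^{3+o(1)}$ edges. The best earlier guarantee was $O(\ell^4)$ vertices, and hence $O(\ell^5)$ edges. An optimal triangulation of the original graph is recovered in polynomial time from one of the reduced graph. The exponent in the number of edges cannot be lowered unless NP ⊆ coNP/poly.

## 1 Introduction

The cost of junction-tree inference in a probabilistic network grows exponentially with the largest clique in the chosen triangulation of its moralised graph. Minimising the size of this clique amounts to computing the *treewidth* $\tau$, which is NP-hard [2].

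Bodlaender, Koster, van den Eijkhof and van der Gaag [1] proposed to shrink the graph first. Their rules maintain a lower bound *low* and are *safe*: they leave $\max(\tau(G), low)$ unchanged. The rules include those of Arnborg and Proskurowski [3], so they remove every graph of treewidth at most three. For other graphs the evidence in [1] is experimental. Rules for treewidth four [4] and safe separators [5] are also known.

General guarantees were first obtained by Bodlaender, Jansen and Kratsch [6]. They reduce a graph with a feedback vertex set of size $\ell$ to $O(\ell^4)$ vertices. To our knowledge this bound has not been improved; it is the one used in the recent algorithm of [7]. For the more restrictive case of a vertex cover of size $\ell$, Jansen [8] achieves $O(\ell^2)$ vertices and $O(\ell^3)$ edges. We prove the following.

**Theorem 1** *Given a graph $G$ with at least one edge and a feedback vertex set of size $\ell\ge1$, one can compute in polynomial time a graph $G'$ and an integer low such that*

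- *$\tau(G)=\max(\tau(G'),low)$;*
- *$G'$ has $O(\ell^3)$ vertices and $\ell^3\cdot 2^{O(\sqrt{\log \ell})}$ edges;*
- *any triangulation of $G'$ of treewidth $k$ can be turned, in polynomial time, into a triangulation of $G$ of treewidth at most $\max(k,low)$.*

A feedback vertex set of at most twice the minimum size can be found in polynomial time [9], so the set need not be supplied. Up to a factor $\ell^{o(1)}$, the number of edges known for vertex covers is thus attained for feedback vertex sets.

Three of our six rules are taken or adapted from [6], and a fourth is in the spirit of its cut-off rule. The main new ingredient is a description of what can prevent an edge from being added to a graph without raising its treewidth. It yields one rule that adds edges and one that deletes them.

Section 2 fixes the terminology. Section 3 develops the rules, and Section 4 combines them into an algorithm. Section 5 bounds the size of the reduced graph. To keep the optimality statement self-contained, that section also proves a lower bound in the style of [8]; only Theorem 1 is claimed as our contribution. Section 6 concludes.

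## 2 Definitions

We write $N(C)$ for the set of neighbours of a vertex set $C$ outside $C$, and $N[C]=C\cup N(C)$. Adding or removing a single element is denoted by $+$ or $-$.

A *tree decomposition* of $G$ is a tree whose nodes carry vertex sets, called *bags*. Every edge must lie in a bag, and the bags containing a given vertex must form a non-empty connected part of the tree. The *width* is the largest bag size minus one. Decompositions of width at most $k$ and triangulations of treewidth at most $k$ can be converted into each other in polynomial time.

We use three standard facts [10]. Taking a minor does not increase the treewidth. Pairwise intersecting connected parts of a tree have a common node, so every clique lies in a bag. Decompositions of two graphs that overlap in a clique can be joined.

Throughout, $X$ is a *feedback vertex set* of size $\ell$, that is, $F=G-X$ is a forest. We put $h=\ell+1$. Adding $X$ to all bags of a decomposition of $F$ shows that $\tau(G)\le h$. Each tree of $F$ is rooted, and $F_v$ consists of $v$ and its descendants.

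A *subtree* is a non-empty connected vertex set of $F$. A subtree $C$ *sees* the vertices in $X(C)=N(C)\cap X$. A *gap* is a pair of non-adjacent vertices of $X$, and $C$ sees a gap if it sees both its vertices. The next lemma is standard; for its second part see [11].

**Lemma 1** *(a) Consider a property of subtrees that passes to larger subtrees and can be tested in polynomial time. One can find in polynomial time a family of disjoint subtrees with the property, and an equally large vertex set that meets every subtree with the property.*

*(b) Every $Y_0\subseteq F$ extends to a set $Y$ with $|Y|\le2|Y_0|$ such that each component of $F-Y$ has at most two neighbours in $Y$.*

**Proof.** For (a), visit the vertices bottom-up. At $v$, remove the vertices recorded so far from $F_v$ and take the component containing $v$. If it has the property, record both $v$ and the component. For (b), close $Y_0$ under lowest common ancestors. □

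## 3 Safe reduction rules

As in [1], *low* starts at 1, and a rule is safe if it preserves $\max(\tau(G),low)$. All our rules leave $X$ a feedback vertex set.

We begin with almost simplicial vertices. In [1] they are removed when their degree is at most *low*. The following extension to all degrees is from [6].

**Lemma 2** *Let $v$ have degree $d$ and a neighbour $w$ such that $K=N(v)-w$ is a clique. Let $G'$ arise by contracting $v$ into $w$, and let $C$ be the component of $G-(K+v)$ containing $w$. If $K\subseteq N(C)$, then $\tau(G)=\max(d,\tau(G'))$. Otherwise $\tau(G)=\tau(G')$.*

**Proof.** As $G'$ is a minor of $G$ in which $N(v)$ is a clique, $\tau(G')\le\tau(G)\le\max(d,\tau(G'))$. If $K\subseteq N(C)$, contracting $C$ produces a clique of size $d+1$, so $\tau(G)\ge d$.

Otherwise let $z\in K\setminus N(C)$. The clique $Z=K-z+v$ separates $C$ from the rest of $G$. Renaming $v$ to $z$ makes $G[C\cup Z]$ a subgraph of $G'$. The graph $G-C$ is a subgraph of $G'$ plus the simplicial vertex $v$, whose degree there is $d-1\le\tau(G')$. So both parts have treewidth at most $\tau(G')$. □

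**Reduction Rule 1: Almost simplicial vertex rule**
Let $v\in F$ have degree $d$.
If $N(v)$ is a clique, remove $v$ and set *low* to $\max(low,d)$.
Otherwise, if $N(v)-w$ is a clique for a neighbour $w\in F$, contract $v$ into $w$; in the first case of Lemma 2, also set *low* to $\max(low,d)$.

Two vertices that share no bag of an optimal decomposition are separated by at most $\tau(G)\le h$ other vertices. This justifies the next rule, which is known from [12, 6].

**Reduction Rule 2: Disjoint paths rule**
If a gap is seen by more than $h$ disjoint subtrees, turn it into an edge.

Following [6], call a path $P$ in $F$ *clique-seeing* if each of its vertices has two neighbours in $F$ and $X(P)$ is a clique.

**Lemma 3** *Let a clique-seeing path $P$ be split into three consecutive parts, each of which sees all of $K=X(P)$. Contracting each part to a single vertex does not change the treewidth.*

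**Proof.** Let $G'$ be the resulting minor and $p_1,p_2,p_3$ the new vertices. Identify $p_1$ and $p_3$ with the ends of $P$.

Suppose that $p_1$ and $p_3$ are connected in $G'-(K+p_2)$. Then $G'$ has a clique minor of size $|K|+3$, so $\tau(G')\ge|K|+2$. Contract $p_2$ into $p_3$, which makes $K+p_1+p_3$ a clique, and take an optimal decomposition. Attach to it a path of bags, each consisting of $K+p_3$ and two consecutive vertices of $P$, starting at $p_1$. This decomposes $G$ with width at most $\tau(G')$.

If they are not connected, $G'-p_2$ is the union of two graphs that overlap in $K$ and contain the cliques $K+p_1$ and $K+p_3$, respectively. Join their decompositions by a path of bags, each consisting of $K$ and two consecutive vertices of $P$. These bags are no larger than the clique $K+p_1+p_2$ of $G'$. □

**Reduction Rule 3: Path rule**
If a path as in Lemma 3 has more than three vertices, contract its three parts.

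The method of [1] raises *low* when no rule applies, but only up to the value 4. We now obtain such a step for every value. Call a subtree *heavy* if it sees at least $low-2$ vertices.

**Lemma 4** *If Rules 1–3 do not apply and $\tau(G)\le low$, then some set of at most $864h\ell$ vertices meets every heavy subtree.*

**Proof.** Put $k=low$. We first show that a family of disjoint heavy subtrees, each seeing a gap, has at most $16h\ell$ members.

Contract the members into a set $I$ of vertices. Delete the rest of $F$ and all edges within $I$. Take a perfect elimination scheme of an optimal triangulation of this minor. Every vertex has at most $\min(k,h)$ later neighbours in the triangulation. So at most $h\ell$ vertices of $I$ come after one of their neighbours.

For every other $c\in I$, the set $N(c)$ is a clique of the triangulation. It is therefore contained in one of the $\ell$ sets formed by a vertex of $X$ and its later neighbours in $X$. These sets have size at most $k+1$.

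For $W\subseteq X$, let $g(W)$ count the vertices $c\in I$ with $N(c)\subseteq W$. Then $g(W)=0$ if $|W|\le k-3$ or $W$ contains no gap. If $W$ contains a gap $\{y,z\}$, then by Rule 2,
$$g(W)\le h+g(W-y)+g(W-z).$$
Hence $g(W)\le15h$ for $|W|\le k+1$, and $|I|\le16h\ell$.

By Lemma 1, some set $Y$ of at most $32h\ell$ vertices meets every heavy subtree that sees a gap, and each component of $F-Y$ has at most two neighbours in $Y$. A heavy component $C$ sees a clique. By Rule 1, each of its vertices has at least two neighbours in $F$. As at most two edges of $F$ leave $C$, it is a clique-seeing path joining two vertices of $Y$. Since $F$ is a forest, there are at most $|Y|$ such components. Each sees at most $k$ vertices, because contracting $C$ creates a clique of size $|X(C)|+1$.

No clique-seeing path $P$ has three disjoint subpaths that see all of $X(P)$. Otherwise Rule 3 applies, or $P$ has three vertices and Rule 1 applies to the middle one. By Lemma 1(a), removing at most two vertices from $P$ thus leaves at most three paths, each of which sees fewer vertices than $P$. Doing this to depth three removes at most $2+6+18=26$ vertices from $C$ and leaves no heavy subpath. In total we have used at most $27\cdot32h\ell$ vertices. □

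**Reduction Rule 4: Lower bound rule**
If Rules 1–3 do not apply and there are more than $864h\ell$ disjoint heavy subtrees, increase *low* by 1.

The two remaining rules concern edges between $X$ and $F$. Let $H$ be a graph with feedback vertex set $X$, let $x\in X$ and $w\in F=H-X$, and fix $k$. A pair $(\Omega,D)$ *blocks* $xw$ if $x\in\Omega$, $D$ is a component of $H-\Omega$ containing $w$, and the following hold.

- **(B1)** $|\Omega|=k+1$ and $N(D)=\Omega-x$.
- **(B2)** There are $k$ disjoint paths from $\Omega$ to $X$, where single vertices count as paths.
- **(B3)** Let $c\in\Omega\cap F$ be such that $F_c\cup X(F_c)$ avoids $D$. If a component $C$ of $H-\Omega$ meets $X(F_c)$, then $X(F_c)\not\subseteq N[C]$.

The next proof treats components separately, as in [2], and contracts along disjoint paths, as in [13, 14].

**Lemma 5** *Given a decomposition of $H$ of width at most $k$, one can find in polynomial time either a decomposition of $H+xw$ of width at most $k$ or a pair that blocks $xw$.*

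**Proof.** Call a vertex set *feasible* if it lies in a bag of some decomposition of $H$ of width at most $k$. Call a connected set $C$ *good* if $H[N[C]]$, with $N(C)$ made a clique, has treewidth at most $k$. A set $\Omega$ is feasible exactly if $|\Omega|\le k+1$ and all components of $H-\Omega$ are good.

Let $C$ be good. The bags that meet $C$ form a connected part of the tree, and this part contains an occurrence of every vertex of the clique $N(C)$. So some bag contains $N(C)+v$ with $v\in C$. It follows that $|N(C)|\le k$ and that the components of $H[C-v]$ are good.

We maintain a feasible set $\Omega\ni x$, starting from $\{x\}$. If $w\in\Omega$ we are done. Otherwise let $D$ be the component of $H-\Omega$ containing $w$. We show that if one of the three conditions fails, we can move to a feasible set that contains $x$ and either contains $w$ or leaves $w$ in a smaller component.

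*(B1).* The set $\Omega_0=N(D)+x\subseteq\Omega$ is feasible. If $|\Omega_0|\le k$, choose $v\in D$ as above and move to $\Omega_0+v$. Otherwise $\Omega=\Omega_0$ has size $k+1$, and $|N(D)|\le k$ gives (B1).

*(B2).* Suppose that (B1) holds and (B2) fails. By Menger's theorem, some set $\Omega'$ of size at most $k-1$ meets all paths from $\Omega$ to $X$, and there are $|\Omega'|$ disjoint paths from $\Omega$ to $\Omega'$. Note that $x\in\Omega'$.

A component of $H-\Omega'$ that meets $X$ avoids $\Omega$ and these paths. Make $\Omega$ a clique and contract each path into its end in $\Omega'$. Then $\Omega'$ becomes a clique, so the component is good. Every other component is a tree, and is decomposed by bags that consist of $\Omega'$ and at most two further vertices. So $\Omega'$ is feasible.

If $w$ lies in $\Omega'$ or in one of these trees, then $\Omega'+w$ is feasible as well. Otherwise the component of $w$ avoids $\Omega$ and is thus contained in $D$. It differs from $D$, because it has fewer than $k$ neighbours.

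*(B3).* Suppose that (B1) holds and that $c$ and $C$ violate (B3). By (B1), $c$ has a neighbour in $D$, which can only be its parent $u$. Also by (B1), $F_c\cap\Omega=\{c\}$. As $C$ meets $X(F_c)$, we get $c\in N(C)$. Since $X(F_c)\subseteq N[C]$, the set $C^+=C\cup(F_c-c)$ is a union of components of $H-\Omega$, and $N(C^+)=N(C)$.

We move to $\Omega'=\Omega-c+u$, and check that its components are good.

- The component $C^++c$ has neighbourhood $N(C)-c+u$. Take the bag $N(C)+u$, of size at most $k+1$, and attach the decompositions of the components that make up $C^+$.
- For the components within $D-u$, make $\Omega$ a clique and contract $c$ into $u$. This makes $\Omega'$ a clique.
- All other components and their neighbourhoods are unchanged.

Each move constructs the new decomposition from the old one in polynomial time, and there are at most $|F|+\ell$ moves. □

We say that $Y\subseteq F$ *shields* $x\in X$ if every component $C$ of $F-Y$ that sees $x$ satisfies
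$$X(C)\subseteq N[x]\qquad\text{and}\qquad |N(C)|\le low-1 .$$

**Lemma 6** *If Rules 1–4 do not apply, then for each $x\in X$ one can compute a set $Y_x$ of at most $1730h\ell$ vertices that shields $x$.*

**Proof.** By Lemma 1(a) and Rule 4, at most $864h\ell$ vertices meet all heavy subtrees. By Rule 2, at most $h\ell$ vertices meet all subtrees that see a gap containing $x$. Apply Lemma 1(b) to the union. Each remaining component sees at most $low-3$ vertices and has at most two neighbours in $F$. □

**Lemma 7** *Let $Y$ shield $x$ in $H+xw$, let $k\ge low$, and let $(\Omega,D)$ block $xw$. Then some path of $F$ inside $D$ leads from $w$ to $Y$.*

**Proof.** Suppose not, and let $C$ be the component of $F-Y$ containing $w$. We take $N(C)$ and $X(C)$ in $H+xw$. By (B1), $D$ contains neither $x$ nor any of its neighbours in $H$, so $D$ avoids $X(C)$. Since $D$ is connected, it follows that $D\subseteq C$, and hence $\Omega\subseteq N[C]$. Every path from $\Omega$ to $X$ now meets $N(C)$, which has fewer than $k$ vertices. This contradicts (B2). □

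**Reduction Rule 5: Edge addition rule**
Let $Y$ shield $x$. Let $p\in F\setminus Y$ be adjacent to $x$, and let $u$ be a child of $p$ that is not.
If the component of $F-N(x)$ containing $u$ avoids $Y$, add the edge $xu$.

To see that this rule is safe, note that $u$ and $p$ lie in the same component of $F-Y$. So $Y$ still shields $x$ in $G+xu$. Let $k=\max(low,\tau(G))$. If a pair blocked $xu$, Lemma 7 and (B1) would give a path from $u$ to $Y$ in $F-N(x)$, and there is none. By Lemma 5, $\tau(G+xu)\le k$.

Our last rule marks a small number of neighbours of $x$ and deletes an edge to an unmarked one. Fix $x$ and a set $Y$ that shields it, and put
$$j=\left\lceil\sqrt{\log_2 (\ell+1)}\right\rceil,\qquad M=2^j .$$

Let $U\subseteq F$ contain $Y$ and be closed under taking parents. A *branch* of $U$ is a component of $F-U$ that sees $x$. It has the form $F_b$, it is *attached* to the parent of $b$ if there is one, and it sees only vertices of $N[x]$. Let $Z(U)$ be the union of the branches. Enlarging $U$ can only shrink $Z(U)$.

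Let $U_0$ consist of $Y$ and its ancestors. For $i=0,\dots,j+2$, round $i$ has two steps.

- **Selection.** Look for $v\in Z(U_i)$ such that $F_v$ avoids the subtrees selected so far in this round, and sees a gap for which fewer than $2M$ of them were selected. As long as such a $v$ exists, take a deepest one and select $F_v$ for that gap. Let $U_i'$ be $U_i$ together with the chosen vertices $v$ and their ancestors.
- **Marking.** Call $\pi\in U_i'$ a *port* if it is adjacent to $x$ or has a branch of $U_i'$ attached. A port is *exposed* if some path in $F$ from it to $Y$ contains no other port. For each exposed port $\pi$, mark one neighbour of $x$: take $\pi$ itself if possible, and otherwise a vertex in a branch attached to $\pi$. Let $U_{i+1}$ be $U_i'$ together with the vertices just marked and their ancestors.

**Lemma 8** *At most $14^{j+3}(|Y|+M\ell^2)$ vertices are marked.*

**Proof.** Put $a=|Y|+M\ell^2$. Let $L_i$ and $L_i'$ count the vertices of $U_i$ and of $U_i'$, respectively, that have no child in that set. Then $L_0\le a$ and $L_i'\le L_i+M\ell^2$.

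At most $|Y|+2L_i'$ vertices of $U_i'$ lie in $Y$ or do not have exactly one child in $U_i'$. The other vertices of $U_i'$ form at most equally many vertical paths. On such a path only the highest and the lowest port can be exposed. So round $i$ marks at most $3(|Y|+2L_i')\le6L_i+6a$ vertices, and $L_{i+1}\le7L_i+7a$. Hence $L_i\le14^ia$, and round $i$ marks at most $12\cdot14^ia$ vertices. Summing over the rounds gives the bound. □

**Lemma 9** *Let $w\in F$ be an unmarked neighbour of $x$, let $H=G-xw$, and let $low\le k\le\ell$. Then no pair blocks $xw$ in $H$.*

**Proof.** Suppose that $(\Omega,D)$ does. By (B1), $w$ is the only vertex of $N_G[x]$ in $D$. By Lemma 7, some path $P_0$ of $F$ inside $D$ leads from $w$ to $Y$.

Fix $k$ paths as in (B2), each meeting $\Omega$ only in its first vertex and $X$ only in its last. At most one vertex of $\Omega$ starts none of them.

Call the vertices of $\Omega\cap Z(U_0)$ *tokens*. For a token $c$, the set $X(F_c)\subseteq N[x]$ avoids $D$. So does $F_c$: the connected set $D$ contains a vertex of $Y$, and every path from $F_c$ to $Y$ meets $X(F_c)+c$. Thus (B3) applies to $c$, and the parent of $c$ lies in $D$.

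A token *ascends* if it starts one of the fixed paths and this path proceeds to its parent. The rest of the path then lies in $D$ and ends in $X\setminus N[x]$. Since $Y$ shields $x$, the path meets $Y$ before it reaches $X$.

Let $t_i$ be the number of tokens in $Z(U_i)$. Let $s_i$ be the number of non-ascending tokens in $Z(U_i')$. We prove
$$s_i\le t_i/M+1,\qquad t_{i+1}\le s_i,\qquad t_{i+1}<t_i .$$

*The first inequality.* All but at most one of the $s_i$ tokens start a fixed path. For such a token $c$, the path stays in $F_c$ until it ends in a vertex $q\in X(F_c)\setminus\Omega$. Different tokens give different vertices $q$.

Let $C$ be the component of $H-\Omega$ containing $q$. By (B3), there is a vertex $z\in X(F_c)\setminus N[C]$. Then $\{q,z\}$ is a gap. It does not contain $x$, since $q$ is a neighbour of $x$.

Exactly $2M$ subtrees were selected for this gap in round $i$. Indeed, as $c\notin U_i'$, either $F_c$ avoids all selected subtrees, or $c$ is a proper descendant of a chosen vertex $v$. If the gap had fewer than $2M$ subtrees, then in the first case the selection would have continued. In the second case $c$ would have been preferred to $v$.

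Each of these $2M$ subtrees contains the interior of a path in $H$ from $q\in C$ to $z\notin N[C]$. It therefore contains a vertex of $N(C)\subseteq\Omega$, which is a token in $Z(U_i)$. The selected subtrees are disjoint, and each gap arises from at most two tokens $c$. Hence $t_i\ge M(s_i-1)$.

*The other two inequalities.* Let $P$ be a path of $F$ inside $D$ that ends in $Y$ and contains a port of $U_i'$. Its last port $\pi$ is exposed. The vertex marked for $\pi$ is a neighbour of $x$ other than $w$, so it lies outside $D$. It is thus not $\pi$, and lies in a branch attached to $\pi$.

Walk down from $\pi$ to the marked vertex, and let $c(P)$ be the first vertex outside $D$. This is a token in that branch, and it belongs to $U_{i+1}$. Hence
$$c(P)\in Z(U_i')\setminus Z(U_{i+1}).$$

The path $P_0$ contains a port: either $w\in U_i'$ is one, or $w$ lies in a branch, which $P_0$ leaves through a port. The token $c(P_0)$ shows that $t_{i+1}<t_i$.

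Now let $c$ be an ascending token in $Z(U_{i+1})$. Let $P_c$ be the part of its path from its parent to the first vertex in $Y$. This part contains the port to which the branch of $U_i'$ containing $c$ is attached, so $c(P_c)$ is defined. It differs from $c$, since it lies outside $Z(U_{i+1})$.

The token $c(P_c)$ does not ascend. Otherwise its path would reach $Y$ through the last port of $P_c$, whereas the fixed paths are disjoint. Disjointness also shows that different tokens $c$ give different ports, and thus different tokens $c(P_c)$. So the ascending tokens in $Z(U_{i+1})$ map injectively to non-ascending tokens in $Z(U_i')\setminus Z(U_{i+1})$. This gives $t_{i+1}\le s_i$.

*Conclusion.* We have $t_0\le k\le\ell\le M^j$ and $t_{i+1}\le t_i/M+1$, with $M\ge2$. Therefore $t_j<3$. Three more strict decreases give $t_{j+3}<0$, a contradiction. □

**Reduction Rule 6: Edge deletion rule**
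Let $Y$ shield $x$, and carry out the rounds above.
If $x$ has an unmarked neighbour $w\in F$, delete the edge $xw$.

For safeness, put $k=\max(low,\tau(G-xw))$. If $k>\ell$, then $\tau(G)\le h\le k$. Otherwise Lemmas 5 and 9 give $\tau(G)\le k$.

## 4 Computational method

The input is a graph $G$, for instance the moralisation of a network, together with $X$. Edges are added in a first phase and deleted in a second, so the rules cannot cycle.

1. Set *low* to 1.
2. Apply Rules 1–4 until none of them applies.
3. Compute the sets $Y_x$ of Lemma 6. If Rule 5 applies to some $x$ with $Y=Y_x$, apply it and return to step 2.
4. For each $x\in X$, apply Rule 6 with $Y=Y_x$ for as long as possible, marking afresh after every deletion. Call the result $G'$.
5. Triangulate $G'$ by any exact or heuristic algorithm.
6. Undo the reductions in reverse order.

Step 4 is legitimate, because deleting an edge between $X$ and $F$ keeps every $Y_x$ shielding.

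Every rule can be tested in polynomial time; for Rules 2 and 4 we use Lemma 1(a). Each application in steps 2 and 3 removes a vertex, adds an edge or raises *low*. By safeness, *low* never exceeds $h$. Each application in step 4 removes an edge. So steps 1–4 take polynomial time, and they establish the first item of Theorem 1.

In step 6, let $k$ be the maximum of *low* and the treewidth of the triangulation from step 5. We maintain a decomposition of width at most $k$. If $k>\ell$, the decomposition of width $h$ from Section 2 will do. Otherwise we undo the rules as follows.

- Rules 2, 4 and 5 require no change.
- A simplicial vertex is restored in a new bag. The contractions of Rules 1 and 3 are undone as in the proofs of Lemmas 2 and 3.
- Rule 6 is undone by the algorithm of Lemma 5, which by Lemma 9 cannot return a blocking pair.

After each step we merge every bag contained in a neighbouring bag, so that the number of bags stays at most the number of vertices. This proves the third item of Theorem 1.

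## 5 Size of the reduced graphs

The following lemma completes the proof of Theorem 1.

**Lemma 10** *The graph $G'$ has at most $\ell+3461h\ell^2$ vertices and $\ell^3\cdot2^{O(\sqrt{\log\ell})}$ edges.*

**Proof.** Step 4 does not change the vertex set, so we count the vertices just before it. By Rule 2, at most $h\ell^2/2$ vertices of $F$ see a gap. By Rule 1, these include all vertices without children. Hence at most $h\ell^2/2$ vertices have two or more children.

Any other vertex $p$ sees a clique and has exactly one child $u$. Some $x$ seen by $p$ is not adjacent to $u$, for otherwise Rule 1 would apply to $p$. Charge $p$ to $x$.

As Rule 5 does not apply, either $p\in Y_x$, or $Y_x$ meets the component of $F-N(x)$ containing $u$. This component has $u$ as its top vertex, so it determines $p$. Thus at most $2|Y_x|\le3460h\ell$ vertices are charged to $x$, and the vertex bound follows.

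After step 4, every neighbour of $x$ in $F$ is marked. By Lemma 8, their number is at most
$$14^{j+3}(1730h\ell+2^j\ell^2)=\ell^2\cdot2^{O(\sqrt{\log\ell})}.$$
There are at most $\ell^2$ edges within $X$ and at most $|F|$ within $F$. □

The graph $G'$ can be written down in $\ell^{3+o(1)}$ bits. We finish by showing that the exponent cannot be lowered. The construction builds on the two-clique compositions of [6, 8] and on the blanking vertices of [8].

**Proposition 11** *Let $\varepsilon>0$. Unless NP ⊆ coNP/poly, no polynomial-time algorithm maps a moralised graph $G$, a feedback vertex set of size $\ell$ and an integer $k$ to an instance of some fixed problem that has $O(\ell^{3-\varepsilon})$ bits and is positive exactly if $\tau(G)\le k$.*

**Proof.** Given a graph on $s$ vertices and $d\le s-2$, it is NP-hard to decide whether the vertices can be ordered so that $|N[S]|-|S|\le d$ for every prefix $S$. This is the vertex separation formulation of pathwidth [2, 15].

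We use the cross-composition theorem of [16], stated as Theorem 1 in [8]. By this theorem it suffices to combine, in polynomial time, $r^3$ instances with equal $s$ and $d$ into one instance with $\ell\le r^{1+o(1)}s^{O(1)}$ that is positive exactly if one of the inputs is. By repeating inputs we may assume that $r=2^g$ with $g\ge3$. Denote the input graphs by $J_{i,a,b}$, where $1\le i,a,b\le r$, and identify their vertex sets. Put $\Delta=(g+2)s+d$.

*Runs.* Let $W$ consist of disjoint sets $V_a,P_a,E_a,Q_b$ of size $s$, where each $V_a$ is a copy of the common vertex set. Take a complete binary tree whose leaves are the indices $a$. We define a set $B$ and, for each $i$, neighbourhoods $N_i$ of its vertices in $W$.

- Each leaf has $2s$ *tree vertices*, and each inner node has $s$. They are adjacent to $V_a\cup P_a\cup E_a$ for all leaves $a$ at or below their node.
- Each $b$ has a *choice vertex* $(b,v)$ for every input vertex $v$. It is adjacent to $Q_b$, to all $P_a$, and in each $V_a$ to the closed neighbourhood of $v$ in $J_{i,a,b}$.
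- Each $b$ has $(g+2)s+1$ *bonus vertices*, adjacent to $Q_b$ and to all $P_a$ and $V_a$.

A set $R\subseteq B$ *covers* $N_i(R)$, and we put $\sigma_i(R)=|N_i(R)|-|R|$. An *$i$-run* is a chain $\emptyset=R_0\subset\dots\subset R_m$ that grows by one vertex at a time, with $\sigma_i\le\Delta$ throughout and $\sigma_i(R_m)<0$. We claim that an $i$-run exists exactly if some $J_{i,a,b}$ is positive.

Let $J_{i,a,b}$ be positive. Consider adding, in post-order, the tree vertices at and below a node of height $e$. By induction, this raises $\sigma_i$ by $s$ in the end, and by less than $(e+3)s$ on the way. Do this for the $g$ siblings along the path from the root to $a$, from the top down. Then $\sigma_i$ stays below $(g+2)s$ and ends at $gs$. Next add the choice vertices of $b$ in a valid order, which keeps $\sigma_i\le\Delta$. The bonus vertices of $b$ then bring $\sigma_i$ to $-1$.

Conversely, take an $i$-run. The tree vertices at and below a node, together with the sets $V_a,P_a,E_a$ of its leaves, make a non-negative contribution to $\sigma_i$. The contribution is at least $s$ once all $P_a$ are covered. Both facts follow by induction, since using a vertex of the node itself covers everything below it. The choice vertices of each $b$, together with $Q_b$, also contribute non-negatively. So the run uses a bonus vertex, and eventually covers all $V_a$.

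Let $R$ be the first set of the run that covers all $V_a$. It also covers all $P_a$. Let $\beta$ be its newest vertex, and choose $a$ such that $R-\beta$ does not cover $V_a$. Then $R-\beta$ contains no bonus vertex and no tree vertex on the path from the root to $a$. The siblings along this path contribute at least $gs$ to $\sigma_i(R)$.

If $\beta$ were a tree vertex, we would get $\sigma_i(R)\ge(g+3)s-1>\Delta$. So $\beta$ is a choice or bonus vertex of some $b$. Let $S$ record the choice vertices of $b$ added so far. Up to $R$, whenever $S\ne\emptyset$ and no bonus vertex has been added,
$$\sigma_i\ge(g+2)s+|N[S]|-|S|,$$
where $N[S]$ is taken in $J_{i,a,b}$. So these prefixes are valid. At $R$ we have $\sigma_i\ge(g+3)s-|S|-1$, whence $|S|\ge s-d-1$. Every longer prefix omits at most $d$ vertices, so any continuation of the order is valid. This proves the claim.

*The graph.* Put $\omega=\Delta+2\le rs$. Let $A$ be a clique made of blocks $A_1,\dots,A_r$ of size $\omega$, and make $B$ a clique. For each $i$, add an independent copy of $W$, joined completely to $A_i$ and to $B$ according to $N_i$. From now on $N_i$ refers to this copy. The set $X=A\cup B$ has size $\ell=O(rsg)$. We show that the treewidth is at most $\ell-2$ exactly if an $i$-run exists for some $i$.

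Given an $i$-run, take a path of bags that starts with $A\cup(B\setminus R_m)\cup N_i(R_m)$ and continues with
$$(A\setminus A_i)\cup(B\setminus R_{q-1})\cup N_i(R_q),\qquad q=m,\dots,1 .$$
These bags have size at most $\ell-1$. Every remaining vertex has its neighbourhood in the first or the last bag. It gets a bag of its own, of size at most $\omega+|B|+1\le\ell-1$.

Conversely, take a decomposition with bags of size at most $\ell-1$. Walk from a bag containing $B$ towards one containing $A$, and stop at the first bag that contains $A$. Some vertex, say of $A_i$, occurs on this walk only in the last bag. Order the vertices of $B$ that are missing from the last bag by their last occurrence on the walk. Let $R_q$ consist of the first $q$ of them, for $q=0,\dots,m$.

If one vertex has disappeared from the walk before another appears, their common neighbours lie in both bags of every step between them. So the last bag contains $A$, $B\setminus R_m$ and $N_i(R_m)$, which gives $\sigma_i(R_m)<0$.

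The last bag that contains the $q$-th vertex contains $B\setminus R_{q-1}$ and $N_i(R_q)$. For each $i'\ne i$, it also contains $A_{i'}$ or $N_{i'}(R_q)$. If all sets $N_{i'}(R_q)$ have size at least $\omega$, counting gives $\sigma_i(R_q)\le\omega-2$. Otherwise $R_q$ consists of tree vertices, whose neighbourhoods do not depend on $i$. Then $|N_i(R_q)|<\omega$, and the same bound holds. So the sets $R_q$ form an $i$-run.

Finally, form a digraph in which the vertices of this graph are sources, and the two ends of each edge have a new common child. Its moralisation is our graph plus simplicial vertices of degree two. It has the same treewidth, and $X$ is a feedback vertex set of it. □

## 6 Conclusions and further research

Safe pre-processing can reduce every graph to essentially cubic size in its feedback vertex number, while still allowing an optimal triangulation to be recovered. Under the usual complexity assumption, no smaller exponent is possible for the total size.

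Two quantitative questions remain. We do not know whether the factor $2^{O(\sqrt{\log\ell})}$ in the number of edges is needed. Nor do we show that $O(\ell^3)$ vertices are necessary, since the lower bound concerns the total size.

Our constants have not been optimised, and we have run no experiments. Rules 5 and 6 are safe for any shielding set, however small. It would be useful to measure how often they apply to real-life networks.
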